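# A short proof of strong convergence of the modified subgradient extragradient method for inverse strongly monotone mappings in real Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kheawborisut and Kangtunyakarn introduced an anchored subgradient extragradient method for finitely many variational inequalities and a system of variational inclusions. We give a short, self-contained proof of their strong convergence theorem under its original hypotheses. These are inverse strong monotonicity of the single-valued mappings, maximal monotonicity of the multi-valued ones, suitably small step sizes, a nonempty solution set, vanishing and nonsummable anchor weights, and a positive lower bound on the other two weights. Convergence follows from one recursive inequality and one use of weak compactness. The proof needs no preliminary bound on the iterates, no division into monotone and nonmonotone cases, and no subsequence lemma for real sequences.

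**Keywords:** Subgradient extragradient method; Halpern iteration; Variational inequality; Variational inclusion; Nonexpansive mapping

## 1 Introduction

In what follows, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $F(T)$ for the fixed point set of $T:H\to H$, and call $T$ nonexpansive when it is $1$-Lipschitz.

Given $A_G:H\to H$ and maximal monotone operators $M_A,M_B:H\to2^H$, consider the system of variational inclusions

$$0\in A_Gx+M_Ax\quad\text{and}\quad 0\in A_Gx+M_Bx. \tag{1}$$

Its solution set will be called $\Omega$. The variational inequality for a mapping $A:H\to H$ has the solution set

$$VI(C,A)=\{x\in C:\langle Ax,v-x\rangle\ge0\ \text{ for all }v\in C\}. \tag{2}$$

In 2011, Censor, Gibali and Reich [1] modified the extragradient method of Korpelevich [2] so that each step projects onto $C$ only once:

$$\begin{cases}y_n=P_C(x_n-\lambda Ax_n),\\ Q_n=\{v\in H:\langle x_n-\lambda Ax_n-y_n,\,y_n-v\rangle\ge0\},\\ z_n=P_{Q_n}(x_n-\lambda Ay_n),\end{cases} \tag{3}$$

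with $x_{n+1}=z_n$. Their theorem gives weak convergence. In 2014, Kraikaew and Saejung [3] obtained strong convergence by adding an anchor in the manner of Halpern [4].

In 2021, Kheawborisut and Kangtunyakarn [5] took $A$ in (3) to be a convex combination of inverse strongly monotone mappings $A_1,\dots,A_N$. They encoded (1) in the mapping

$$Gx=J_{M_A,\lambda_A}(I-\lambda_AA_G)\bigl(bx+(1-b)J_{M_B,\lambda_B}(I-\lambda_BA_G)x\bigr), \tag{4}$$

where $J_{M,t}=(I+tM)^{-1}$, and set $x_{n+1}=\alpha_nu+\beta_nz_n+\gamma_nGx_n$. Under the hypotheses recalled in Section 3, their main result [5, Theorem 3.1] says that $\{x_n\}$ converges strongly to the point $p$ of $\bigcap_iVI(C,A_i)\cap F(G)$ nearest to $u$.

The proof in [5] first bounds the iterates. It then derives one estimate for the residuals and a second one involving $\langle u-p,x_{n+1}-p\rangle$. It separates two cases, according to whether $\|x_n-p\|$ is eventually nonincreasing, and uses sequence lemmas of Xu [6] and Maingé [7].

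The shortest alternative known to us uses a lemma of Saejung and Yotkaew [8]; see [9] for this approach to a closely related method. It moves the two cases into the lemma, while the boundedness step and both estimates remain. One can also verify the hypotheses of a general Halpern theorem of Aoyama, Kimura and Kohsaka [10] (see [11, Theorem 2.12]), which then carries the whole convergence argument. A recent treatment of Halpern's method in $\mathbb R^n$ [12, Section 3.1] likewise relies on a subsequence lemma for real sequences.

In this paper, we expand $\|x_{n+1}-p\|^2$ exactly and keep the negative term $-\alpha_n\|u-x_{n+1}\|^2$. A term of this kind appears in [5, (23)] but is later discarded. With this term, any step that fails to contract up to an error $\alpha_n\varepsilon$ has small residuals and lands in a fixed closed ball that misses the solution set. By weak compactness, there are only finitely many such steps, and the theorem follows.

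Two ingredients of this argument have precedents. Comparing $\|u-x_n\|$ with the distance from $u$ to the solution set is familiar from Haugazeau-type methods [13]. Keeping a negative residual in the error term of a Halpern recursion is known from work on split feasibility, for example [14]. The lemmas of Section 2 are also known, and we prove them so that no step depends on [5]. Our contribution is the simplified convergence argument of Section 3.

## 2 Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. We use three textbook facts; see [15].

- Closed balls of $H$ are weakly sequentially compact, and weakly convergent sequences are bounded.
- If $M$ is maximal monotone and $t>0$, then $J_{M,t}$ is a nonexpansive mapping defined on all of $H$.
- The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and for $y\in K$,

$$y=P_Kx\iff\langle x-y,y-v\rangle\ge0\ \text{ for all }v\in K. \tag{5}$$

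For a finite convex combination $m=\sum_jt_jv_j$ and any $p\in H$, we have

$$\|m-p\|^2=\sum_jt_j\bigl(\|v_j-p\|^2-\|v_j-m\|^2\bigr). \tag{6}$$

To see this, expand $\|(v_j-m)+(m-p)\|^2$ and use $\sum_jt_j(v_j-m)=0$.

**Definition 2.1** Let $\mu>0$. A mapping $B:H\to H$ is *$\mu$-inverse strongly monotone* if $\langle Bx-By,x-y\rangle\ge\mu\|Bx-By\|^2$ for all $x,y\in H$.

Such a mapping is $1/\mu$-Lipschitz by the Cauchy–Schwarz inequality. Moreover, $I-tB$ is nonexpansive for $0<t\le2\mu$, because

$$\|(I-tB)x-(I-tB)y\|^2\le\|x-y\|^2-t(2\mu-t)\|Bx-By\|^2.$$

Compositions and convex combinations preserve nonexpansiveness. Hence the mapping (4) is nonexpansive when $A_G$ is $\alpha_G$-inverse strongly monotone, $\lambda_A,\lambda_B\in(0,2\alpha_G)$ and $b\in(0,1)$.

The first lemma is classical. Its second assertion is Browder's demiclosedness principle; see [15].

**Lemma 2.2** *Let $T:H\to H$ be nonexpansive. Then $F(T)$ is closed and convex. If $v_k\rightharpoonup w$ and $v_k-Tv_k\to0$, then $w\in F(T)$.*

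*Proof* Closedness follows from continuity. If $m$ is a convex combination of fixed points, then (6) with $p=Tm$ gives $\|m-Tm\|^2\le0$, which proves convexity. Finally, $\{v_k\}$ is bounded and $\|v_k-Tw\|\le\|v_k-Tv_k\|+\|v_k-w\|$, so

$$\|w-Tw\|^2=\|v_k-Tw\|^2-\|v_k-w\|^2-2\langle v_k-w,w-Tw\rangle\le o(1).\qquad\square$$

Part (i) of the next lemma corresponds to [5, Lemma 2.4 and Remark 2.5], where the case $N=2$ is credited to earlier work of Kangtunyakarn. Part (ii) is a form of the basic estimate of [1]; compare [5, Lemma 2.15].

**Lemma 2.3** *Let $A_1,\dots,A_N:H\to H$ be $\eta$-inverse strongly monotone, and suppose that $p\in V:=\bigcap_iVI(C,A_i)$. Put $A=\sum_ia_iA_i$ and $S=P_C(I-\lambda A)$, where $a_i>0$, $\sum_ia_i=1$ and $0<\lambda<\eta$. Then:*

(i) *$S$ is nonexpansive and $F(S)=V$.*

(ii) *For $x\in H$, let $y=Sx$, $Q=\{v\in H:\langle x-\lambda Ax-y,y-v\rangle\ge0\}$ and $z=P_Q(x-\lambda Ay)$. Then*

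$$\|z-p\|^2\le\|x-p\|^2-\Bigl(1-\frac\lambda\eta\Bigr)\bigl(\|x-y\|^2+\|y-z\|^2\bigr). \tag{7}$$

*Proof* Since $p\in V$, for every $v\in C$ and every $i$ we have

$$\langle A_iv,v-p\rangle\ge\langle A_iv-A_ip,v-p\rangle\ge\eta\|A_iv-A_ip\|^2\ge0. \tag{8}$$

(i) The mapping $I-\lambda A=\sum_ia_i(I-\lambda A_i)$ is nonexpansive, and hence so is $S$. By (5), $F(S)=VI(C,A)\supset V$. Conversely, let $w\in VI(C,A)$. Then $\sum_ia_i\langle A_iw,w-p\rangle\le0$, so (8) forces $\langle A_iw,w-p\rangle=0$ and $A_iw=A_ip$ for every $i$. Thus $w\in V$, because for all $v\in C$,

$$\langle A_iw,v-w\rangle=\langle A_iw,v-p\rangle=\langle A_ip,v-p\rangle\ge0.$$

(ii) By (5), the closed convex set $Q$ contains $C$, and hence $p$. Applying (5) to $P_Q$ gives $\langle x-z,z-p\rangle\ge\lambda\langle Ay,z-p\rangle$. Since $z\in Q$, we also have $\langle x-y,y-z\rangle\ge\lambda\langle Ax,y-z\rangle$. Therefore

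$$\begin{aligned}
&\|x-p\|^2-\|z-p\|^2-\|x-y\|^2-\|y-z\|^2\\
&\qquad=2\langle x-z,z-p\rangle+2\langle x-y,y-z\rangle\\
&\qquad\ge2\lambda\langle Ay,y-p\rangle+2\lambda\langle Ax-Ay,y-z\rangle\\
&\qquad\ge-\frac\lambda\eta\bigl(\|x-y\|^2+\|y-z\|^2\bigr).
\end{aligned}$$

The last step uses (8) at $v=y$ and the fact that $A$ is $1/\eta$-Lipschitz. $\square$

## 3 Main result

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For $i=1,\dots,N$, let $A_i:H\to H$ be $\eta_i$-inverse strongly monotone. Put $\eta=\min_i\eta_i$ and $A=\sum_ia_iA_i$, where $a_i>0$ and $\sum_ia_i=1$, and fix $\lambda\in(0,\eta)$.*

*Let $G:H\to H$ be nonexpansive. In particular, $G$ may be the mapping (4), with $M_A,M_B$ maximal monotone, $A_G$ an $\alpha_G$-inverse strongly monotone mapping, $b\in(0,1)$ and $\lambda_A,\lambda_B\in(0,2\alpha_G)$. Assume that*

$$\Gamma=\bigcap_{i=1}^NVI(C,A_i)\cap F(G)\ne\emptyset.$$

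*Starting from $x_1,u\in H$, define $y_n,Q_n,z_n$ by (3) and set*

$$x_{n+1}=\alpha_nu+\beta_nz_n+\gamma_nGx_n, \tag{9}$$

*where $\alpha_n,\beta_n,\gamma_n\in[0,1]$ have sum $1$ and satisfy:*

(i) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(ii) *$\beta_n\ge c$ and $\gamma_n\ge c$ for some $c>0$ and all $n$.*

*Then $\{x_n\}$ converges strongly to $P_\Gamma u$.*

*Proof* Let $S=P_C(I-\lambda A)$, so that $y_n=Sx_n$. By Lemmas 2.2 and 2.3(i), $\Gamma=F(S)\cap F(G)$ is closed and convex. Put $p=P_\Gamma u$, $s_n=\|x_n-p\|^2$, $\kappa=c(1-\lambda/\eta)\in(0,c)$ and

$$r_n=\|x_n-y_n\|^2+\|y_n-z_n\|^2+\|z_n-x_{n+1}\|^2+\|x_{n+1}-Gx_n\|^2.$$

Apply (6) to (9), and then use (7), condition (ii) and $\|Gx_n-p\|^2\le s_n$:

$$\begin{aligned}
s_{n+1}&=\alpha_n\bigl(\|u-p\|^2-\|u-x_{n+1}\|^2\bigr)+\beta_n\bigl(\|z_n-p\|^2-\|z_n-x_{n+1}\|^2\bigr)\\
&\qquad+\gamma_n\bigl(\|Gx_n-p\|^2-\|Gx_n-x_{n+1}\|^2\bigr)\\
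&\le(1-\alpha_n)s_n+\alpha_n\bigl(\|u-p\|^2-\|u-x_{n+1}\|^2\bigr)-\kappa r_n.
\end{aligned} \tag{10}$$

Fix $\varepsilon>0$. We claim that there is an index $m$ such that

$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\varepsilon\quad\text{for all }n\ge m. \tag{11}$$

If not, then (10) shows that infinitely many $n$ satisfy

$$0\le\kappa r_n<\alpha_n\bigl(\|u-p\|^2-\varepsilon-\|u-x_{n+1}\|^2\bigr). \tag{12}$$

Along these indices $r_n\to0$, since the right-hand side is at most $\alpha_n\|u-p\|^2$. The bracket in (12) must also be positive, so $x_{n+1}$ lies in the closed ball

$$B=\{v\in H:\|u-v\|^2\le\|u-p\|^2-\varepsilon\}.$$

Pass to a subsequence of these indices along which $x_{n+1}\rightharpoonup w\in B$. Along it, $r_n\to0$ and the triangle inequality give

$$x_n\rightharpoonup w,\qquad x_n-Sx_n\to0,\qquad x_n-Gx_n\to0.$$

Lemma 2.2 yields $w\in F(S)\cap F(G)=\Gamma$. But $w\in B$ is strictly closer to $u$ than $p=P_\Gamma u$ is. This contradiction proves (11).

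Write (11) as $s_{n+1}-\varepsilon\le(1-\alpha_n)(s_n-\varepsilon)$ and iterate. For $n\ge m$,

$$s_{n+1}-\varepsilon\le s_m\prod_{k=m}^n(1-\alpha_k)\le s_m\exp\Bigl(-\sum_{k=m}^n\alpha_k\Bigr).$$

By (i), $\limsup_ns_n\le\varepsilon$. Since $\varepsilon>0$ was arbitrary, $x_n\to p$. $\square$

*Remark* 3.2 Taking $G$ as in (4) gives [5, Theorem 3.1] in full. The upper bound $\beta_n,\gamma_n\le d<1$ stated there follows from (ii), with $d=1-c$. We also have $y_n\to p$, because $\|y_n-p\|=\|Sx_n-Sp\|\le\|x_n-p\|$.

## 4 Application

We now recover the consequence for system (1) given in [5, Lemma 2.11 and Theorem 4.5].

**Theorem 4.1** *Under the hypotheses of Theorem 3.1, let $G$ be the mapping (4) with the data specified there, and suppose that $\Omega\neq\emptyset$. Then $F(G)=\Omega$. Consequently, $\{x_n\}$ converges strongly to the point of $\bigcap_iVI(C,A_i)\cap\Omega$ nearest to $u$.*

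*Proof* Put $T_A=J_{M_A,\lambda_A}(I-\lambda_AA_G)$ and $T_B=J_{M_B,\lambda_B}(I-\lambda_BA_G)$. Both are nonexpansive, and the definition of the resolvent gives $\Omega=F(T_A)\cap F(T_B)\subset F(G)$.

Conversely, let $x\in F(G)$, choose $q\in\Omega$, and put $m=bx+(1-b)T_Bx$. Then $x=T_Am$, so (6) gives

$$\|x-q\|^2\le\|m-q\|^2\le\|x-q\|^2-b\|x-m\|^2.$$

Hence $m=x$, which implies $T_Bx=x$ and $T_Ax=x$. Thus $F(G)=\Omega$, and Theorem 3.1 applies. $\square$

## 5 Example

The following example shows that neither lower bound in condition (ii) can be weakened to positivity alone.

*Example* 5.1 Let $H=\mathbb R^2$, $C=\mathbb R\times\{0\}$ and $D=\{0\}\times\mathbb R$. Take $A_i=A_G=0$, and let $M_A=M_B$ be the normal cone operator of $D$, whose resolvent is $P_D$. Then $G=P_D$, $\Gamma=\{0\}$ and $z_n=y_n=P_Cx_n$. With $u=x_1=(1,1)$ and $x_n=(\xi_n,\zeta_n)$, the iteration (9) becomes

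$$\xi_{n+1}=\alpha_n+\beta_n\xi_n,\qquad\zeta_{n+1}=\alpha_n+\gamma_n\zeta_n.$$

Let $\alpha_n=1/(n+2)$. If $\beta_n=\gamma_n=(1-\alpha_n)/2$, then $x_n\to0$ by Theorem 3.1. If instead $\gamma_n=\alpha_n$ and $\beta_n=1-2\alpha_n$, then

$$\xi_{n+1}-\tfrac12=(1-2\alpha_n)\bigl(\xi_n-\tfrac12\bigr).$$

So $\xi_n\ge\frac12$ for all $n$, and $x_n\not\to0$. Interchanging $\beta_n$ and $\gamma_n$ gives the same failure in the second coordinate.

## 6 Conclusion

Under its original hypotheses, the convergence theorem of Kheawborisut and Kangtunyakarn follows from the single recursion (10). At any index where (11) fails, this recursion supplies both the bound on the iterate and the small residuals that the compactness argument requires. It thereby replaces the boundedness step, the two separate estimates, the case distinction and Maingé's lemma. The only property of $G$ used is nonexpansiveness.
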